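# Preference Completion under Arbitrary Sampling: Minimax Rates for Nuclear-Norm Collaborative Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study collaborative ranking, in which a user–item score matrix is fitted to $m$ pairwise comparisons under a nuclear norm constraint. For $d$ users, $d$ items and nuclear norm at most $\sqrt\lambda\,d$, Park et al. (2015) bounded the excess risk of this estimator by $O(\kappa\sqrt{\lambda d/m}\,\log d)$, where $\kappa$ measures the imbalance of the sampling. Writing $K=\sqrt\lambda\,d^{3/2}$, we prove two results about the same estimator.

*(a)* For every sampling design and every nonnegative monotone Lipschitz loss, the excess risk is $O(\min\{\sqrt{\kappa\lambda d/m},\ \sqrt{R^*K/m}+K/m\})$, where $R^*$ is the optimal risk. The first bound has no logarithm, and the second does not depend on the design.

*(b)* Under the Bradley–Terry–Luce model with $1\le\lambda\le d$, the minimax Kullback–Leibler risk has order $\min\{1,\sqrt{\kappa\lambda d/m},(K/m)^{2/3},d^2/m\}$. Maximum likelihood attains this rate whenever it is below one.

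Neither result assumes bounded scores or a bounded loss. For the hinge loss, a lower bound shows that (a) is optimal in all its parameters.

## 1 Introduction

A recommender system often observes only that a user chose one item over another. Collaborative ranking pools such comparisons across users. It looks for a score matrix $X$ of low rank, or of small nuclear norm, such that $X_{ij}-X_{ik}$ predicts whether user $i$ prefers item $j$ to item $k$.

Park, Neeman, Zhang, Sanghavi and Dhillon [1] analyzed empirical risk minimization over the $d_1\times d_2$ matrices of nuclear norm at most $\sqrt{\lambda d_1d_2}$. They assume that no user–item pair is sampled more than $\kappa$ times as often as the average pair. Their main theorem bounds the expected excess risk by

$$C\kappa\sqrt{\frac{\lambda(d_1+d_2)}{m}}\,\log(d_1+d_2).\tag{1}$$

This is nearly optimal for balanced data, but it degrades quickly with $\kappa$. Take $d_1=d_2=d$ and $\lambda=1$, and let the $j$th item have popularity proportional to $1/j$. Then $\kappa$ has order $d/\log d$, and (1) needs about $d^3$ comparisons, as many as there are triples. We show that order $d^{3/2}$ comparisons suffice for every design.

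**Our contributions:** We keep the estimator of [1] and determine its worst-case rate up to universal constants.

**(a)** *A sharp generalization bound.* Theorem 3.1 replaces the factor $\kappa\log(d_1+d_2)$ in (1) by

$$\sqrt{\min\big\{\kappa,\ \sqrt{\min(d_1,d_2)/\lambda}\big\}}$$

whenever the resulting bound is below one. It improves further, to order $1/m$, when the optimal risk is small. Theorem 3.3 gives a matching lower bound.

**(b)** *The minimax rate for maximum likelihood.* Theorems 3.4 and 3.5 show that the Kullback–Leibler risk passes through the regimes $m^{-1/2}$, $m^{-2/3}$ and $m^{-1}$. The constants do not depend on the size of the scores.

The main tool is a comparison inequality, Lemma A.2. It bounds a Rademacher process of monotone losses with negative drift by the supremum of a linear process with Laplace coefficients, uniformly in the sample size.

### 1.1 Related Work

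**Many rankings with pairwise comparisons.** The closest work is [1]. Lu and Negahban [2] bound the Frobenius error of a penalized estimator. Negahban et al. [3] allow a general comparison graph, common to all users, with users sampled uniformly. Li, Simchi-Levi and Sun [4] obtain entrywise bounds under near-uniform sampling. The results of [2–4] assume bounded scores and contain logarithmic factors. Their rates for matrices of exactly low rank concern a smaller class than ours and are not implied by our results.

**Matrix completion without logarithms.** When single entries are observed, bounds without logarithms are known for the max-norm [5]. They are also known for the nuclear norm under balanced sampling, once the sample size exceeds the dimension by a polylogarithmic factor [6, 7]. Theorem 3.1 has no sample size condition.

**Matrix completion under arbitrary sampling.** Foygel et al. [8] treat nonuniform sampling by reweighting the norm. For the unweighted ball of radius $\tau$, Shamir and Shalev-Shwartz [9] discovered the distribution-free rate $\sqrt{\tau\sqrt d/m}$, assuming bounded losses or bounded predictions. Hazan, Kale and Shalev-Shwartz [10] proved lower bounds and an online version for bounded entries, and Moridomi et al. [11] removed the logarithm from the latter.

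Thus the scale $d^{3/2}$ comes from [9], as does the idea of separating frequently and rarely sampled entries. In our setting each observation couples two entries and the loss is unbounded. Clipping the scores is not an option, since ordering many items with a margin requires a large range.

**Proof techniques.** Rademacher processes with negative drift appear in [12, 13]. Our proof of Lemma A.2 combines Chatterjee's interpolation [14] with the exponential perturbations of Kalai and Vempala [15]. Lemma A.4 combines the light/heavy decomposition of Kahn and Szemerédi [16] with Grothendieck's inequality, used as in Srebro and Shraibman [17]. The likelihood analysis uses a curvature bound of Bach [18] and a degrees-of-freedom calculation in the spirit of [19]. The repeated blocks in the lower bounds follow [1, 6].

## 2 Empirical Risk Minimization (ERM)

There are $d_1$ users and $d_2\ge2$ items. Put $d=\max(d_1,d_2)$, $d_0=\min(d_1,d_2)$ and $\Lambda=\log(d_1+d_2)$. The letters $c,C$ denote positive universal constants.

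A *design* is a finite set $\mathcal T$ of potential comparisons. Each $t\in\mathcal T$ has a triple $(i_t,j_t,k_t)$ and a probability $p_t$. Its outcome $Y_t\in\{\pm1\}$ equals $1$ if user $i_t$ prefers $j_t$ to $k_t$. We observe the outcomes in $\Omega=\{t:\xi_t=1\}$, where $\xi_t\sim\mathrm{Bernoulli}(p_t)$. All the variables $\xi_t,Y_t$ are independent, and the laws of the $Y_t$ are arbitrary. The expected sample size is $m=\sum_tp_t>0$. The sampling model of [1] is the case in which no triple is listed twice.

Write

$$A_t=e_{i_t}(e_{j_t}-e_{k_t})^\top,\qquad X_t=\langle A_t,X\rangle=X_{i_tj_t}-X_{i_tk_t}.$$

For a loss function $\mathcal L$, the empirical loss and the risk of a fixed matrix $X$ are

$$L(X)=\sum_{t\in\Omega}\mathcal L(Y_tX_t),\qquad R(X)=\frac1m\,\mathbb E L(X).$$

The risk weights comparisons as the design does. In [1] it is written with uniform weights, but the proof there uses $\mathbb EL=mR$. The two definitions agree under uniform sampling. In general the weights are needed, because a design with $\kappa=2$ can ignore half of the users.

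## 3 Convex Relaxation

Let $\tau=\sqrt{\lambda d_1d_2}$ and $\mathcal B=\{X:\|X\|_*\le\tau\}$. This ball contains all matrices of rank at most $\lambda$ with entries in $[-1,1]$. We study any solution

$$\hat X\in\arg\min_{X\in\mathcal B}L(X),\tag{2}$$

and compare its risk with $R^*=\min_{X\in\mathcal B}R(X)$. The program is convex when $\mathcal L$ is, and it uses no knowledge of the design.

### 3.1 Analytic results

The expected number of times entry $(i,j)$ takes part in a comparison is

$$n_{ij}=\sum_{t:\,i_t=i}p_t\big(\mathbf 1\{j_t=j\}+\mathbf 1\{k_t=j\}\big).$$

These numbers sum to $2m$. Define

$$\kappa=\frac{d_1d_2}{2m}\max_{i,j}n_{ij}\ge1,\qquad K=\tau\sqrt d=d\sqrt{\lambda d_0}.$$

The parameter $\kappa$ is the balance constant of [1] when the two item positions are sampled symmetrically, as the proof in [1] supposes. We place no restriction on it.

**Assumption 3.1.** The loss $\mathcal L$ is nonnegative, non-increasing and 1-Lipschitz, and $\mathcal L(0)\le1$.

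The hinge and logistic losses satisfy this assumption. Convexity is not required.

**Theorem 3.1.** *Let $\lambda\ge1$. Under Assumption 3.1, for every design and all laws of the outcomes,*

$$\mathbb ER(\hat X)-R^*\le C\min\left\{\sqrt{\frac{\kappa\lambda d}{m}},\ \ \sqrt{\frac{R^*K}{m}}+\frac Km\right\}.$$

Since $R^*\le1$, excess risk $\varepsilon\le1$ is reached with $O(\min\{\kappa\lambda d,K\}/\varepsilon^2)$ comparisons. The bound (1) requires order $\kappa^2\lambda d\Lambda^2/\varepsilon^2$. When $R^*=O(\varepsilon)$, already $O(K/\varepsilon)$ comparisons suffice.

The second bound in Theorem 3.1 follows from one that depends on the whole design. For a nonnegative matrix $\mu$, let

$$\Gamma(\mu)=\max_i\sum_j\mu_{ij}+\max_j\sum_i\mu_{ij}+\Big(1+\max_{i,j}\mu_{ij}\Big)\Lambda^2 .$$

**Theorem 3.2.** *Let $\lambda>0$, $0\le\eta\le1/2$ and $n^\eta_{ij}=\min\{n_{ij},\eta^{-2}\}$, with $n^0=n$. Under Assumption 3.1,*

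$$\mathbb ER(\hat X)\le(1+4\eta)R^*+\frac{C\tau}{m}\sqrt{\Gamma(n^\eta)}.$$

*For $\eta=0$ this holds for every 1-Lipschitz loss.*

In words, at a cost of $4\eta R^*$ every entry can be treated as if it were sampled at most $\eta^{-2}$ times. The case $\eta=0$ bounds the excess risk by $C\sqrt{\lambda d/m}\,(\sqrt\kappa+\Lambda\sqrt{d_0/m})$. For $m\ge d_0$ this improves (1) even for losses that violate Assumption 3.1.

The next theorem shows that no term in Theorem 3.1 can be improved.

**Theorem 3.3.** *Let $\mathcal L(z)=(1-z)_+$, $d_0\ge256$, $1\le\lambda\le d_0$, $\bar\kappa\ge3$, $\rho\in[0,1]$ and $m>0$. There is a design with expected size $m$ and $\kappa\le\bar\kappa$ with the following property. For every estimator $\tilde X$, there are laws of the outcomes with $R^*\le\rho$ and*

$$\mathbb ER(\tilde X)-R^*\ge c\min\left\{1,\ \sqrt{\frac{\bar\kappa\lambda d}{m}},\ \sqrt{\frac{\rho K}{m}}+\frac Km\right\}.$$

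*If $m\le Kd_2/12$, the design lists no triple twice.*

The zero matrix has risk one. Hence Theorems 3.1 and 3.3 determine the minimax excess hinge risk up to constants, jointly in $d_1,d_2,m,\lambda,\bar\kappa$ and $\rho$.

#### 3.1.1 Maximum likelihood estimation of $X^*$

In the Bradley–Terry–Luce (BTL) model, $\Pr(Y_t=1)=1/(1+e^{-X_t^*})$ for a true score matrix $X^*$. With $\mathcal L(z)=\log(1+e^{-z})$, the program (2) maximizes the likelihood. The quantity

$$\mathrm{KL}(X)=R(X)-R(X^*)$$

is the Kullback–Leibler divergence between the true and fitted laws of an outcome, averaged with weights $p_t/m$.

**Theorem 3.4.** *Let $\lambda\ge1$ and $X^*\in\mathcal B$. For every design, the maximum likelihood estimator satisfies*

$$\mathbb E\,\mathrm{KL}(\hat X)\le C\min\left\{\sqrt{\frac{\kappa\lambda d}{m}},\ \ \Big(\frac Km\Big)^{2/3}+\frac Km,\ \ \frac{d_1d_2+K}{m}\right\}.$$

**Theorem 3.5.** *Let $d_0\ge256$, $1\le\lambda\le d_0$, $\bar\kappa\ge3$ and $m>0$. There is a design with expected size $m$ and $\kappa\le\bar\kappa$ on which every estimator $\tilde X$ satisfies*

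$$\sup_{X^*\in\mathcal B}\mathbb E\,\mathrm{KL}(\tilde X)\ge c\min\left\{1,\ \sqrt{\frac{\bar\kappa\lambda d}{m}},\ \Big(\frac Km\Big)^{2/3},\ \frac{d_1d_2}{m}\right\}.\tag{3}$$

For $\lambda\le d_0$ we have $K\le d_1d_2$, so Theorem 3.4 matches (3) whenever the minimum is below one. Otherwise the zero matrix matches it. Among the last three terms, the one of order $m^{-2/3}$ is smallest when

$$\frac{d\,d_0^2}{\bar\kappa^3\lambda}\le m\le\frac{d\,d_0^2}{\lambda},$$

so this regime is an effect of imbalance.

Theorem 3.4 also shows that the lower bound in [1, Theorem 3.2] needs an upper limit on $m$. For $d_1=d_2=\lambda=d$ and $m\asymp d^3$, that bound has order $d^{-1/2}$, while the logistic excess risk is $O(1/d)$.

## 4 Conclusion

For the hinge loss and for the BTL likelihood, the nuclear-norm estimator is minimax optimal at every level of imbalance. Imbalance costs a factor $\sqrt\kappa$ until a design-free rate takes over. Our lower bounds concern the worst design with a given $\kappa$. We have not determined the optimal rate for each individual design.

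## A Proof of Theorems 3.1 and 3.2

The argument has three steps.

1. Symmetrization reduces the problem to a Rademacher process with negative drift.
2. A comparison inequality bounds that process by the norms of two random matrices. This gives Theorem 3.2 and the second bound of Theorem 3.1.
3. A separate truncation argument gives the first bound of Theorem 3.1 at all sample sizes.

Throughout, $\epsilon_t$ are uniform signs and $g_t$ are standard Gaussians, independent of each other and of the data. The norm $\|\cdot\|$ is the operator norm, so $\sup_{X\in\mathcal B}\langle M,X\rangle=\tau\|M\|$. We often use two elementary facts. A sum $N$ of independent Bernoulli variables satisfies $\mathbb Ee^N\le e^{2\mathbb EN}$, and any random variables $U_1,\dots,U_q$ satisfy

$$\mathbb E\max_rU_r\le\log q+\max_r\log\mathbb Ee^{U_r}.\tag{4}$$

**Lemma A.1.** *Let $F_t$ be independent random functions on a set $T$, each drawn from a finite family of bounded functions, and let $0\le\eta<1$. Both*

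$$\mathbb E\sup_T\sum_t\big[(1-\eta)\mathbb EF_t-(1+\eta)F_t\big]\quad\text{and}\quad\mathbb E\sup_T\sum_t\big[(1-\eta)F_t-(1+\eta)\mathbb EF_t\big]$$

*are at most $2\,\mathbb E\sup_T\sum_t(\epsilon_t-\eta)F_t$.*

*Proof.* Let $F_t'$ be independent copies. By Jensen's inequality, both quantities are at most $\mathbb E\sup\sum_t[(F_t'-F_t)-\eta(F_t'+F_t)]$. Exchanging $F_t$ and $F_t'$ whenever $\epsilon_t=-1$ preserves the joint law. It turns the sum into $\sum_t(\epsilon_t-\eta)F_t'+\sum_t(-\epsilon_t-\eta)F_t$. Take the two suprema separately. ∎

The next three lemmas are proved in Appendix B. A standard Laplace variable has density $e^{-|z|}/2$.

**Lemma A.2.** *Let $T$ be a compact set of matrices and $I\subset\mathcal T$. For $t\in I$, let $f_t:\mathbb R\to[0,\infty)$ be 1-Lipschitz and monotone in either direction. Given a set $\mathcal H$ of entries, let $A_t^\circ$ be $A_t$ with its entries in $\mathcal H$ set to zero. Let $Z$ have independent standard Laplace entries on $\mathcal H$ and zeros elsewhere. For $\eta>0$,*

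$$\mathbb E\sup_{X\in T}\sum_{t\in I}(\epsilon_t-\eta)f_t(X_t)\le\sqrt{\frac\pi2}\,\mathbb E\sup_{X\in T}\Big\langle\sum_{t\in I}g_tA_t^\circ,X\Big\rangle+\frac\pi\eta\,\mathbb E\sup_{X\in T}\langle Z,X\rangle.$$

*If $\mathcal H=\emptyset$, the inequality also holds with $\eta=0$ and no last term, for arbitrary 1-Lipschitz $f_t:\mathbb R\to\mathbb R$.*

**Lemma A.3.** *Let $V_{ij}\ge0$ be independent with $\mathbb Ee^{V_{ij}}\le e^{\mu_{ij}}$. Let $G_{ij}$ be independent standard Gaussians, independent of $V$. Then $\mathbb E\|(\sqrt{V_{ij}}\,G_{ij})\|\le C\sqrt{\Gamma(\mu)}$. In particular, the matrix $Z$ of Lemma A.2 satisfies $\mathbb E\|Z\|\le C\sqrt{\Gamma(\mathbf 1_{\mathcal H})}$.*

**Lemma A.4.** *Under Assumption 3.1, with $\nu=\max_{i,j}n_{ij}$,*

$$\mathbb E\sup_{X\in\mathcal B}\,[mR(X)-L(X)]\le C\big(\tau\sqrt{\nu d}+d\big).$$

**Proof of Theorem 3.2.** Let $X^\circ$ minimize $R$ on $\mathcal B$. Since $L(\hat X)\le L(X^\circ)$ and $\mathbb EL(X^\circ)=mR^*$,

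$$(1-\eta)m\,\mathbb ER(\hat X)\le(1+\eta)mR^*+\mathbb E\sup_{\mathcal B}\big[(1-\eta)mR-(1+\eta)L\big].\tag{5}$$

Apply Lemma A.1 to $F_t(X)=\xi_t\mathcal L(Y_tX_t)$. Then condition on the data and apply Lemma A.2 with

$$I=\Omega,\qquad f_t(z)=\mathcal L(Y_tz),\qquad\mathcal H=\{(i,j):n_{ij}>\eta^{-2}\}.$$

The last term of (5) is at most

$$C\tau\big(\mathbb E\|M\|+\eta^{-1}\mathbb E\|Z\|\big),\qquad M=\sum_t\xi_tg_tA_t^\circ,$$

where the $Z$ term is absent if $\mathcal H=\emptyset$.

Write $M=M^{(1)}-M^{(2)}$, collecting the contributions of the first and second items of the triples. Distinct entries of $M^{(1)}$ involve disjoint sets of indices $t$. So $M^{(1)}$ has the law in Lemma A.3, with

$$V_{ij}=\mathbf 1\{(i,j)\notin\mathcal H\}\sum_{t:\,(i_t,j_t)=(i,j)}\xi_t,\qquad\mu=2n^\eta .$$

The same applies to $M^{(2)}$, and therefore $\mathbb E\|M\|\le C\sqrt{\Gamma(n^\eta)}$.

If $\mathcal H\ne\emptyset$, then $\eta^{-2}\Gamma(\mathbf 1_{\mathcal H})\le2\Gamma(n^\eta)$, so the $Z$ term obeys the same bound. Divide (5) by $(1-\eta)m$ and use $(1+\eta)/(1-\eta)\le1+4\eta$. ∎

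**Proof of Theorem 3.1.** For $0<\eta\le1/2$ we have $\Gamma(n^\eta)\le Cd/\eta^2$, because $\Lambda^2\le Cd$. Theorem 3.2 therefore bounds the excess risk by $4\eta R^*+CK/(\eta m)$. The choice $\eta=\min\{1/2,\sqrt{K/(mR^*)}\}$, with $\eta=1/2$ if $R^*=0$, gives the second bound.

For the first bound, note that $\tau\sqrt{\nu d}/m=\sqrt{2\kappa\lambda d/m}$. If $m\ge d$, then $d/m\le\sqrt{\kappa\lambda d/m}$, and we combine Lemma A.4 with (5) at $\eta=0$. If $m<d$, then every $X\in\mathcal B$ satisfies

$$R(X)\le1+\frac1m\sum_{i,j}n_{ij}|X_{ij}|\le1+\frac{\sqrt{2m\nu}}{m}\|X\|_F\le1+2\sqrt{\kappa\lambda}\le3\sqrt{\frac{\kappa\lambda d}{m}}.\qquad∎$$

## B Proof of Lemmas A.2–A.4

### B.1 The comparison inequality

By approximation we may assume that $T$ is finite. All sums are over $t\in I$. Define functions on $T$ by

$$h_t(X)=f_t(X_t),\qquad v_t(X)=\langle A_t^\circ,X\rangle,\qquad u_t(X)=X_t-v_t(X).$$

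Put $c_0=\mathbb E|g_t|=\sqrt{2/\pi}$, $\alpha=c_0\eta$ and $s=2/\alpha$. Since $g_t$ has the law of $\epsilon_t|g_t|$, Jensen's inequality gives

$$\mathbb E\max_T\sum_t(\epsilon_t-\eta)h_t\le c_0^{-1}\,\mathbb E\max_T\sum_t(g_t-\alpha)h_t.\tag{6}$$

Let $g_t'$ be further standard Gaussians, with $g,g',Z$ independent. For $\theta\in[0,1]$ and $\beta>0$, define

$$F_\theta(X)=\sum_t\Big[(\sqrt\theta\,g_t-\theta\alpha)h_t(X)+\sqrt{1-\theta}\,g_t'v_t(X)\Big]+s\langle Z,X\rangle,$$

$$\Phi(\theta)=\frac1\beta\,\mathbb E\log\sum_{X\in T}e^{\beta F_\theta(X)}.$$

Let $\mathsf G$, $\operatorname{Var}$ and $\operatorname{Cov}$ denote mean, variance and covariance under the probability measure on $T$ proportional to $e^{\beta F_\theta}$. For $0<\theta<1$, Gaussian integration by parts gives

$$\Phi'(\theta)=\sum_t\mathbb E\Big[\frac\beta2\big(\operatorname{Var}h_t-\operatorname{Var}v_t\big)-\alpha\,\mathsf Gh_t\Big].\tag{7}$$

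We show that each summand is nonpositive.

Let $\sigma_t=1$ if $f_t$ is non-decreasing and $\sigma_t=-1$ otherwise. Let $\delta$ denote the increment of a function between two points of $T$. Monotonicity and the Lipschitz property give

$$(\delta h_t)^2\le\sigma_t\,\delta h_t\,(\delta u_t+\delta v_t)\le\sigma_t\,\delta h_t\,\delta u_t+\tfrac12(\delta h_t)^2+\tfrac12(\delta v_t)^2.$$

Averaging over two independent points yields

$$\operatorname{Var}h_t-\operatorname{Var}v_t\le2\sigma_t\operatorname{Cov}(h_t,u_t).\tag{8}$$

For an entry $e\in\mathcal H$ we have $\partial_{Z_e}\mathsf Gh_t=\beta s\operatorname{Cov}(h_t,X_e)$. Integrating by parts against the Laplace density, and using $h_t\ge0$,

$$\big|\mathbb E\,\beta\operatorname{Cov}(h_t,X_e)\big|=\frac1s\big|\mathbb E[\operatorname{sign}(Z_e)\,\mathsf Gh_t]\big|\le\frac1s\,\mathbb E\,\mathsf Gh_t .$$

The function $u_t$ is a signed sum of at most two such entries. Hence $|\mathbb E\beta\operatorname{Cov}(h_t,u_t)|\le\alpha\,\mathbb E\mathsf Gh_t$. Together with (7) and (8), this proves $\Phi'\le0$.

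Letting $\beta\to\infty$ in $\Phi(1)\le\Phi(0)$ gives $\mathbb E\max F_1\le\mathbb E\max F_0$. Since $Z$ is centered, Jensen's inequality now yields

$$\mathbb E\max_T\sum_t(g_t-\alpha)h_t\le\mathbb E\max_TF_1\le\mathbb E\max_T\sum_tg_t'v_t+s\,\mathbb E\max_{X\in T}\langle Z,X\rangle.$$

Combine this with (6), noting that $s/c_0=\pi/\eta$.

If $\mathcal H=\emptyset$ and $\eta=0$, omit $Z$. The Lipschitz property alone gives $\operatorname{Var}h_t\le\operatorname{Var}v_t$, so again $\Phi'\le0$. ∎

### B.2 The matrix norm bound

Bandeira and van Handel [20, Theorem 3.1] prove that, for deterministic $V_{ij}\ge0$,

$$\mathbb E\|(\sqrt{V_{ij}}\,G_{ij})\|\le C\Big(\max_i\sum_jV_{ij}+\max_j\sum_iV_{ij}+\Lambda\max_{i,j}V_{ij}\Big)^{1/2}.$$

Apply this conditionally on $V$, and then use Jensen's inequality. By (4) and independence,

$$\mathbb E\max_i\sum_jV_{ij}\le\Lambda+\max_i\sum_j\mu_{ij},$$

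and likewise for columns. Also $\mathbb E\max V_{ij}\le2\Lambda+\max\mu_{ij}$. This proves the first claim.

A standard Laplace variable has the law of $2\sqrt V\,G$, where $V$ is exponential with mean $1/2$. Since $\mathbb Ee^V=2\le e$, the second claim follows. ∎

### B.3 The truncation bound

Factor $X\in\mathcal B$ as $X_{ij}=\tau\langle u_i,v_j\rangle$, with $\sum_i\|u_i\|_2^2\le1$ and $\sum_j\|v_j\|_2^2\le1$. Round the lengths upward:

$$x_i=\sqrt{\lceil d\|u_i\|_2^2\rceil/d},\qquad y_j=\sqrt{\lceil d\|v_j\|_2^2\rceil/d},\qquad W=\tau xy^\top.$$

The numbers $dx_i^2$ are nonnegative integers with sum at most $2d$. So there are at most $\binom{2d+d_1}{d_1}\le8^d$ possible vectors $x$, and likewise for $y$. Hence $W$ lies in a deterministic family of at most $64^d$ matrices, each with $\|W\|_F^2\le4\tau^2$.

We can write $X_{ij}=W_{ij}\langle\bar u_i,\bar v_j\rangle$ with $\bar u_i,\bar v_j$ in the unit ball. Set

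$$b=\tau\sqrt{\nu/d},\qquad X^\flat_{ij}=\min(W_{ij},b)\,\langle\bar u_i,\bar v_j\rangle,$$

and note that $\nu\tau^2=b^2d$. We bound the three terms in

$$mR(X)-L(X)=m[R(X)-R(X^\flat)]+[L(X^\flat)-L(X)]+[mR(X^\flat)-L(X^\flat)].$$

*First term.* By the Lipschitz property, it is at most

$$\sum_{i,j}n_{ij}|X_{ij}-X_{ij}^\flat|\le\nu\sum_{i,j}W_{ij}^2/b\le4bd.$$

*Second term.* Let $N_W$ count the observed comparisons that touch an entry with $W_{ij}>b$. Only these comparisons contribute. Each contributes at most $1+2b$, because $\mathcal L\ge0$ and $|X_t^\flat|\le2b$.

There are at most $4\tau^2/b^2$ such entries, so $\mathbb EN_W\le4d$ for fixed $W$. By (4), $\mathbb E\max_WN_W\le Cd$. The expected supremum of the second term is therefore at most $C(1+b)d$.

*Third term.* The contraction principle [21] states that $\mathbb E\sup_z\sum_t\epsilon_tf_t(z_t)\le\mathbb E\sup_z\sum_t\epsilon_tz_t$ for 1-Lipschitz $f_t$ and any bounded set of vectors $z$. Together with Lemma A.1 at $\eta=0$, it bounds the expected supremum by

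$$2\,\mathbb E\sup_{X\in\mathcal B}\langle M,X^\flat\rangle,\qquad M=\sum_t\xi_t\epsilon_tA_t .$$

Grothendieck's inequality (see [17]) states that, for any real matrix $N$ and vectors in the unit ball,

$$\sum_{i,j}N_{ij}\langle\bar u_i,\bar v_j\rangle\le2\max_{\sigma_i,\sigma_j'=\pm1}\sum_{i,j}N_{ij}\sigma_i\sigma_j'.$$

Thus $\langle M,X^\flat\rangle\le2\max_P\langle M,P\rangle$, where $P$ ranges over the at most $256^d$ matrices with entries $\sigma_i\sigma_j'\min(W_{ij},b)$. Each such $P$ satisfies

$$|P_t|\le2b,\qquad\sum_tp_tP_t^2\le2\sum_{i,j}n_{ij}P_{ij}^2\le8b^2d.$$

Since $\cosh z\le1+z^2$ on $[-1,1]$,

$$\mathbb E\exp\frac{\langle M,P\rangle}{2b}\le\exp\Big(\sum_t\frac{p_tP_t^2}{4b^2}\Big)\le e^{2d}.$$

By (4), $\mathbb E\max_P\langle M,P\rangle\le Cbd$.

The three bounds sum to $C(bd+d)$, and $bd=\tau\sqrt{\nu d}$. ∎

## C Proof of Theorem 3.4

The first bound is a case of Theorem 3.1. For the other two, all suprema below are over $\Delta\in2\mathcal B$, and $\Delta_t=\langle A_t,\Delta\rangle$.

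### C.1 Two design-free estimates

Take $\mathcal H$ to be the set of all entries in Lemmas A.2 and A.3. For any $I\subset\mathcal T$ and any nonnegative monotone 1-Lipschitz functions $f_t$, we get

$$\mathbb E\sup\sum_{t\in I}(\epsilon_t-\eta)f_t(\Delta_t)\le CK/\eta.\tag{9}$$

**Lemma C.1.** *Let $f_t\ge0$ be convex and 1-Lipschitz with $f_t(0)=0$. For independent Bernoulli variables $\zeta_t$,*

$$\mathbb E\sup\sum_t(\mathbb E\zeta_t-3\zeta_t)f_t(\Delta_t)\le CK,\qquad\mathbb E\sup\sum_t(\zeta_t-3\mathbb E\zeta_t)f_t(\Delta_t)\le CK.$$

*Proof.* The function $f_t(z)$ is the sum of $f_t(z)\mathbf 1\{z>0\}$ and $f_t(z)\mathbf 1\{z<0\}$. Both are nonnegative, monotone and 1-Lipschitz. Apply Lemma A.1 and (9) to each, with $\eta=1/2$. ∎

Let $\phi(z)=e^{-|z|}+|z|-1$. This function satisfies the hypotheses of Lemma C.1, and $\phi''(z)=e^{-|z|}$ is continuous.

**Lemma C.2.** *For every $I\subset\mathcal T$ and $0<\eta\le1/2$,*

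$$\Psi(I):=\mathbb E\sup\sum_{t\in I}\Big[\epsilon_t\Delta_t-\frac{\phi(\Delta_t)}{12}\Big]\le C\min\Big\{\eta^2|I|+\frac K\eta,\ \ d_1d_2+K\Big\}.$$

*Proof.* The minimum of $\phi(z)-\eta|z|$ is $-\eta-(1-\eta)\log(1-\eta)$, which is at least $-\eta^2$. Hence

$$\epsilon z-\frac{\phi(z)}{12}\le\frac{\eta^2}{12}+\Big(\epsilon-\frac\eta{12}\Big)z_++\Big(-\epsilon-\frac\eta{12}\Big)(-z)_+ .$$

The first bound now follows from (9).

For the second bound, put $c_0=\sqrt{2/\pi}$, $\alpha=c_0/12$ and $s=2/\alpha$. Let $Z$ be a full matrix of independent standard Laplace variables. For $\delta>0$, define

$$W=\sum_{t\in I}g_tA_t+sZ,\qquad f(\Delta)=\alpha\sum_{t\in I}\phi(\Delta_t)+\frac\delta2\|\Delta\|_F^2 .$$

Jensen's inequality, as in (6), gives

$$c_0\Psi(I)\le\mathbb E\sup\,[\langle W,\Delta\rangle-f(\Delta)]+2\delta\tau^2.\tag{10}$$

Let $U(W)$ be the maximizer. By strong convexity of $f$, the map $U$ is Lipschitz and is the gradient of a convex function. Its Jacobian $J$ therefore exists and is symmetric positive semidefinite almost everywhere. This holds almost surely, since $W$ has a density.

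Adding the optimality conditions at two points $W,W'$, with maximizers $U,U'$, gives

$$\langle W'-W,U'-U\rangle\ge\langle\nabla f(U')-\nabla f(U),U'-U\rangle.$$

Letting $W'\to W$ along lines, we obtain

$$J\succeq\alpha JQJ,\qquad Q=\sum_{t\in I}\phi''(U_t)\,A_t\otimes A_t .$$

So every eigenvalue of $J^{1/2}QJ^{1/2}$ is at most $1/\alpha$, and

$$\sum_t\phi''(U_t)\langle A_t,JA_t\rangle=\operatorname{tr}(QJ)\le d_1d_2/\alpha.\tag{11}$$

Next let $\chi(z)=z-\phi'(z)$. Then $\chi'=1-\phi''$ and $|\chi|=\phi$. Laplace integration by parts, summing over entries $e$, gives

$$\mathbb E\big[\chi'(U_t)\langle A_t,JA_t\rangle\big]=\frac1s\sum_e(A_t)_e\,\mathbb E\big[\operatorname{sign}(Z_e)\chi(U_t)\big]\le\alpha\,\mathbb E\phi(U_t).\tag{12}$$

Gaussian integration by parts gives $\mathbb E[g_tU_t]=\mathbb E\langle A_t,JA_t\rangle$. Combining this with (11) and (12),

$$\mathbb E\sum_t\big[g_tU_t-\alpha\phi(U_t)\big]\le d_1d_2/\alpha .$$

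The expectation in (10) is therefore at most $d_1d_2/\alpha+2s\tau\,\mathbb E\|Z\|\le C(d_1d_2+K)$. Let $\delta\to0$. ∎

### C.2 Completing the proof

Write $\psi(z)=\log(1+e^z)$, $y_t=(1+Y_t)/2$, $q_t=\mathbb Ey_t$ and $v_t=q_t(1-q_t)$. Define

$$D_t(z)=\psi(X_t^*+z)-\psi(X_t^*)-q_tz .$$

Since $\mathcal L(Y_tz)=\psi(z)-y_tz$, we have

$$m\,\mathrm{KL}(X^*+\Delta)=\sum_tp_tD_t(\Delta_t),\qquad L(X^*+\Delta)-L(X^*)=\sum_{t\in\Omega}\big[D_t(\Delta_t)-(y_t-q_t)\Delta_t\big].$$

Let $\hat\Delta=\hat X-X^*\in2\mathcal B$. The functions $D_t$ satisfy the hypotheses of Lemma C.1, so

$$m\,\mathbb E\,\mathrm{KL}(\hat X)\le3\,\mathbb E\sum_{t\in\Omega}D_t(\hat\Delta_t)+CK.\tag{13}$$

From $|(\log\psi'')'|\le1$ we get $D_t''(z)\ge v_te^{-|z|}$, and hence $D_t\ge v_t\phi$. Together with $L(\hat X)\le L(X^*)$, this gives

$$\sum_{t\in\Omega}D_t(\hat\Delta_t)\le\sum_{t\in\Omega}\big[2(y_t-q_t)\hat\Delta_t-D_t(\hat\Delta_t)\big]\le\sup\sum_{t\in\Omega}\big[2(y_t-q_t)\Delta_t-v_t\phi(\Delta_t)\big].$$

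Condition on $\Omega$. By Jensen's inequality, replacing $q_t$ by an independent copy $y_t'$ of $y_t$ can only increase the expected supremum. The difference $y_t-y_t'$ has the law of $\epsilon_t\zeta_t$, with $\zeta_t\sim\mathrm{Bernoulli}(2v_t)$ independent of $\epsilon_t$. Now write

$$2\epsilon_t\zeta_t\Delta_t-v_t\phi(\Delta_t)=2\zeta_t\Big[\epsilon_t\Delta_t-\frac{\phi(\Delta_t)}{12}\Big]+\frac16(\zeta_t-3\mathbb E\zeta_t)\phi(\Delta_t).$$

Apply Lemma C.2 to the first part, with $I=\{t\in\Omega:\zeta_t=1\}$, and Lemma C.1 to the second. Since $\mathbb E|I|\le m$, inequality (13) becomes

$$m\,\mathbb E\,\mathrm{KL}(\hat X)\le CK+C\min\{\eta^2m+K/\eta,\ d_1d_2+K\}.$$

Choose $\eta=\frac12\min\{1,(K/m)^{1/3}\}$. ∎

## D Proof of Theorems 3.3 and 3.5

### D.1 A sketch of the proof

Both proofs use Assouad's method.

1. We hide independent signs in a block of the score matrix and concentrate the sampling on that block. A narrower block can hold more signs within the nuclear norm budget, but it requires a larger $\kappa$.
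2. We make each sign too weak to be identified, so that every estimator pays for a constant fraction of the signs.

### D.2 Construction of the hard instances

Suppose that real numbers $x,y$ and $\mu,\gamma\in(0,1]$ satisfy

$$1\le y\le x,\qquad16\le x\le d_0,\qquad\mu\le\frac{\bar\kappa x}{48d_0},\qquad\mu m\gamma^2\le\frac{yd}{192}.\tag{14}$$

Call the first $\lfloor d_2/2\rfloor$ items *test items* and the others *reference items*. The entries of the test items form a rectangle with sides $s_0\le s$, where

$$s_0\ge d_0/3,\qquad d/3\le s\le d,\qquad d_1d_2/3\le s_0s\le d_1d_2/2 .$$

View this rectangle as $s_0$ parallel lines (rows or columns) of length $s$.

Let $a$ be the largest power of two not exceeding $x/16$, and let $B$ be the largest power of two not exceeding $\max(1,y/16)$. Then $B$ divides $a$, and

$$x/32\le a\le x/16\le s_0/2,\qquad y/32\le B\le y .$$

Declare $a$ lines *active* and divide them into $B$ equal groups. A *cell* consists of the entries at one position of the lines in one group, so there are $Bs$ cells. For $\sigma\in\{\pm1\}^{Bs}$, let $S_\sigma$ equal $\sigma_c$ on cell $c$ and zero outside the cells. Its rank is at most $B$, so

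$$\|S_\sigma\|_*\le\sqrt{Bas}\le\tfrac14\sqrt{xyd}.\tag{15}$$

*The design.* Spread weight $\mu m$ evenly over the active entries, and weight $(1-\mu)m$ evenly over the other test entries. Divide the weight $w_{ij}$ of each test entry evenly among the triples $(i,j,k)$ with $k$ a reference item. These shares are the probabilities $p_t$. A share greater than one is split among several copies of its triple.

Active entries have weight at most $96\mu m/(xd)$, and the other test entries have weight at most $6m/(d_1d_2)$. By (14) and $\bar\kappa\ge3$, both bounds are at most $2\bar\kappa m/(d_1d_2)$. A test entry has $n_{ij}=w_{ij}$. A reference entry has $n_{ik}\le\max_jw_{ij}$, since there are at least as many reference items as test items. Thus $\kappa\le\bar\kappa$.

*The outcomes.* For a comparison whose test entry lies in cell $c$, let $\mathbb EY_t=\gamma\sigma_c$. The remaining outcomes have laws that do not depend on $\sigma$. Define

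$$r_\pm(z)=\frac{1\pm\gamma}2\mathcal L(z)+\frac{1\mp\gamma}2\mathcal L(-z),\qquad\delta=\mathcal L(0)-\inf r_+,$$

and let $R_0=\frac1m\sum_tp_t\inf_z\mathbb E\mathcal L(Y_tz)$ be the Bayes risk.

**Proposition D.1.** *If $\mathcal L$ is nonnegative and convex, then for every estimator $\tilde X$ there is a $\sigma$ with $\mathbb ER(\tilde X)-R_0\ge\mu\delta/8$.*

*Proof.* For a cell $c$, put

$$e_{c,\pm}(X)=\frac1m\sum_{t\in c}p_t\,[r_\pm(X_t)-\inf r_\pm]\ge0,$$

where the sum is over the comparisons whose test entry lies in $c$. Then $R(X)-R_0\ge\sum_ce_{c,\sigma_c}(X)$. Convexity gives $r_++r_-\ge2\mathcal L(0)$, and $\inf r_-=\inf r_+$ by symmetry. Therefore

$$e_{c,+}(X)+e_{c,-}(X)\ge\frac{2\mu\delta}{Bs}\quad\text{for all }X.$$

Fix all signs except $\sigma_c$, and let $P_\pm$ be the two resulting laws of the data. By (14), their Hellinger affinity satisfies

$$\sum\sqrt{P_+P_-}=\prod_{t\in c}\Big(1-p_t+p_t\sqrt{1-\gamma^2}\Big)\ge1-\frac{\mu m\gamma^2}{Bs}\ge\frac12 .$$

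By the Cauchy–Schwarz inequality, $\sum\min(P_+,P_-)\ge\frac12(\sum\sqrt{P_+P_-})^2\ge\frac18$. Consequently,

$$\tfrac12\big[\mathbb E_+e_{c,+}(\tilde X)+\mathbb E_-e_{c,-}(\tilde X)\big]\ge\frac{\mu\delta}{8Bs}.$$

Average over the other signs and sum over the cells. ∎

### D.3 Completing the proofs

**Proof of Theorem 3.3.** Let $\mathcal E$ be the minimum in the theorem, and let $\bar\rho=\max(\rho,\mathcal E)\le1$. Choose

$$\mu=\frac{\bar\rho}{768},\qquad\gamma=\frac{\mathcal E}{\bar\rho},\qquad x=\max\Big\{\sqrt{\lambda d_0},\ \frac{\bar\rho d_0}{\bar\kappa}\Big\},\qquad y=\frac{\lambda d_0}{x}.$$

The first three conditions in (14) follow from $d_0\ge256$ and $1\le\lambda\le d_0$.

For the last condition, note that $yd=\min\{K,\bar\kappa\lambda d/\bar\rho\}$ and $m\mathcal E^2\le\bar\kappa\lambda d$. Also, either $\mathcal E\le2\sqrt{\rho K/m}$ or $\mathcal E\le2K/m$, and in both cases $m\mathcal E^2/\bar\rho\le4K$. Hence

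$$\mu m\gamma^2=\frac{m\mathcal E^2}{768\bar\rho}\le\frac{yd}{192}.$$

Let $Y_t=1$ for the comparisons whose test entry is inactive. Let $N$ be the indicator matrix of the inactive test entries, which has rank one. By (15),

$$\|S_\sigma+N\|_*\le\tau/4+\sqrt{d_1d_2/2}\le\tau .$$

For the hinge loss, $r_\pm$ attains its minimum $1-\gamma$ at $z=\pm1$. So $S_\sigma+N$ attains the Bayes risk, $\delta=\gamma$, and

$$R^*=R_0=\mu(1-\gamma)\le\bar\rho-\mathcal E\le\rho.$$

Proposition D.1 gives excess risk at least $\mu\gamma/8=\mathcal E/6144$.

Finally, $xd\ge K$ and $d_1d_2\ge K$, so every weight $w_{ij}$ is at most $6m/K$. If $m\le Kd_2/12$, this is at most the number of reference items, and no triple needs to be repeated. ∎

**Proof of Theorem 3.5.** Let $\mathcal E$ be the minimum in (3). Choose

$$\mu=\frac1{48},\qquad\gamma=\frac{\sqrt{\mathcal E}}3,\qquad y=\max\Big\{1,\frac{m\mathcal E}d\Big\},\qquad x=\max\Big\{16,\ y,\ \frac{d_0}{\bar\kappa}\Big\}.$$

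Since $\mathcal E\le d_1d_2/m$, we have $y\le d_0$, and all of (14) follows.

We claim that $\mathcal Exy\le16\lambda d_0$. If $y=1$, this follows from $x\le d_0$. Otherwise $y=m\mathcal E/d$, and the definition of $\mathcal E$ gives

$$\mathcal Ey^2=\frac{m^2\mathcal E^3}{d^2}\le\frac{K^2}{d^2}=\lambda d_0,\qquad\mathcal Ey\,\frac{d_0}{\bar\kappa}=\frac{m\mathcal E^2d_0}{\bar\kappa d}\le\lambda d_0 .$$

The claim follows because $x\le\max\{16y,d_0/\bar\kappa\}$.

Take $X^*=\theta S_\sigma$, where $\theta=\log\frac{1+\gamma}{1-\gamma}\le3\gamma$. By (15) and the claim, $\|X^*\|_*^2\le\mathcal Exyd/16\le\tau^2$. The BTL outcomes have mean $\gamma\sigma_c$ on cell $c$ and mean zero elsewhere, and $R(X^*)=R_0$.

For the logistic loss, $\delta$ is the divergence of $\mathrm{Bernoulli}((1+\gamma)/2)$ from a fair coin. Pinsker's inequality gives $\delta\ge\gamma^2/2$. Proposition D.1 now yields $\mathbb E\,\mathrm{KL}(\tilde X)\ge\mathcal E/6912$ for some $\sigma$. ∎
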